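# A Sharp Threshold for Cost-Free Pointwise Adaptation in a Set of Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $Q$ densities are estimated at one support point, from independent samples of size $n$, under average squared error loss. For a single density, not knowing the smoothness costs a power of $\log n$. This paper finds the exact asymptotic cost for a set of densities. We assume that the densities have a known bound near the point, that their mean-square smoothness has unknown order $s\in[s_0,s_1]\subset(0,2]$ and unknown radius in a fixed compact range, and that $Q$ grows at most polynomially in $n$. As $n,Q\to\infty$, one estimator can attain the minimax risk on all these classes, constant included, if and only if $\liminf Q/\log n\ge\kappa$. The constant $\kappa$ is explicit and is about $4.50$ for $s\in[1,2]$. Below the threshold we determine the exact penalty. The densities need not resemble one another.

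**Keywords**: adaptive estimation, empirical Bayes, exact minimax constant, kernel estimator

# 1 Introduction

Ker and Ergün (2004) treat the values of $Q$ densities at one support point as a single estimation problem with a joint squared error loss. They fit a Gaussian hierarchical model to the $Q$ kernel estimates and shrink toward their mean. When the densities differ at the point, their estimator is asymptotically equivalent to the ordinary kernel estimator. This suggests that dissimilar densities have nothing to lend one another.

That analysis takes the amount of smoothing as given. At a single point, learning it is expensive: adaptation to unknown smoothness inflates the risk by a power of $\log n$ (Lepski, 1990; Brown and Low, 1996). We ask whether the other samples can pay this price, and how many are needed.

The answer is exact. Suppose the densities are bounded by one near the point and have mean-square smoothness of order $s\in[s_0,s_1]\subset(0,2]$ and radius $L$ in a fixed compact range, as defined in Section 2. Let $Q$ be at most polynomial in $n$, and put
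$$r=\frac{2s}{2s+1},\qquad t_s=2s\,(2s+1)^{-1/r},\qquad J(z)=\frac{z-\log(1+z)}{2}.$$
Write $r_0,r_1$ for the values of $r$ at $s_0,s_1$. Consider estimators whose risk on the smoothest class is $n^{-r_1+o(1)}$. Among them, the best worst-case risk at a fixed $s<s_1$ is asymptotic to
$$\psi^2=L^{2-2r}\left[\frac{(s+1)(2s+1)}{4s^2\,n}\,\max\left\{t_s,\ J^{-1}\!\left(\frac{(r_1-r)\log n}{Q}\right)\right\}\right]^{r},\tag{1}$$
and one estimator attains it for all such $(s,L)$.

When $Q\to\infty$, the first entry in the maximum gives the minimax risk with $s$ and $L$ known. The cost of adaptation therefore vanishes completely at a finite value of $Q/\log n$, namely
$$\kappa=\frac{r_1-r_0}{J(t_{s_0})}.\tag{2}$$

For one function, exact adaptive constants were found in Gaussian white noise by Lepski and Spokoiny (1997), Tsybakov (1998) and Klemelä and Tsybakov (2001), and for Sobolev classes of densities by Butucea (2001). At $Q=1$, formula (1) is the density counterpart of the Lepski–Spokoiny constant. Under integrated loss, by contrast, adaptation can be free (Efroimovich and Pinsker, 1984).

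The closest intermediate result is that of Cai and Low (2005). They average the risk of one function over a shrinking neighborhood and find the rates at which the penalty fades. Related effects of pooling logarithmically many coordinates occur in block thresholding, where the function $J$ also appears (Cai, 1999), and in multi-task regression (Lounici et al., 2011). Blanchard et al. (2024) study convex combinations of many empirical means, a setting with no smoothing bias. To our knowledge, neither the constant (1) for $Q>1$ nor a sharp threshold for cost-free adaptation has been obtained before.

Section 2 constructs the estimator, Section 3 proves matching upper and lower bounds, and Section 4 tabulates the constants.

# 2 The Estimator

We observe independent samples $X_{i1},\dots,X_{in}$ from densities $f_i$, $i=1,\dots,Q$. The support point is $0$, and $f=(f_1,\dots,f_Q)$. On $\mathbb R^Q$ we use $\langle x,x'\rangle=Q^{-1}\sum_i x_ix_i'$ and the associated norm.

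Let $\mathcal F(s,L)$ consist of the $Q$-tuples of densities such that, for $|u|\le 1/4$,
$$\max_i f_i(u)\le 1,\qquad \left\|\frac{f(u)+f(-u)}2-f(0)\right\|\le L|u|^s .\tag{3}$$
The bound one is a choice of units. Up to the value of $L$, the second condition is implied by the usual Hölder condition of order $s\le2$ on each density. It does not require the densities to be close. The worst-case risk of an estimator $\check f$ is
$$R(\check f;s,L)=\sup_{f\in\mathcal F(s,L)}E\|\check f-f(0)\|^2 .$$

Throughout, $0<s_0<s_1\le2$, $0<L_0\le L_1<\infty$ and $A>0$ are fixed, $(s,L)\in[s_0,s_1]\times[L_0,L_1]$, and $1\le Q\le n^A$. Positive constants $c,C$ depend only on these fixed numbers. Constants $c_\delta,C_\delta$ and the meaning of "large $n$" may also depend on a tuning parameter $\delta\in(0,1/2)$.

We use the kernels
$$K_a(u)=\frac{a+1}{2a}(1-|u|^a)_+,$$
familiar from linear minimax theory (Sacks and Ylvisaker, 1981; Donoho and Liu, 1991). Put
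$$h_+=\delta^{-1}n^{-1/(2s_1+1)},\qquad h_-=n^{-1/(2s_0+1)}/\log n .$$
The *grid* consists of the numbers $h_+(1+\delta)^{-j}$ in $[h_-,h_+]$. For a grid point $h$, let $a(h)$ be the solution of $h=n^{-1/(2a+1)}$, truncated to $[s_0,s_1]$. Define
$$\phi_h(u)=\frac1hK_{a(h)}\Big(\frac uh\Big),\qquad \hat f_{i,h}=\frac1n\sum_j\phi_h(X_{ij}),\qquad \hat f_h=(\hat f_{i,h})_{i\le Q},$$
$$v_h=\frac1n\int\phi_h^2=\frac{a(h)+1}{(2a(h)+1)\,nh},\qquad \theta_h=J^{-1}\Big(\frac{\log(h_+/h)}Q\Big),\qquad w_h=(1+\theta_h)v_h .$$
Both $hv_h$ and $hw_h$ are nonincreasing in $h$, and $1/2\le nhv_h\le1$.

We apply the hierarchical model to the *change* in the kernel estimates between two bandwidths $k\le h$. The average bootstrap covariance is
$$\hat\gamma_{k,h}=\frac1{Qn}\sum_i\Big\{\frac1n\sum_j\phi_k(X_{ij})\phi_h(X_{ij})-\hat f_{i,k}\hat f_{i,h}\Big\}.$$
With prior mean zero, the moment estimates of the within-unit and between-unit variances of the change are
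$$\hat\sigma^2_{k,h}=\hat\gamma_{k,k}-2\hat\gamma_{k,h}+\hat\gamma_{h,h},\qquad \hat\tau^2_{k,h}=\|\hat f_k-\hat f_h\|^2-\hat\sigma^2_{k,h}.$$
The estimator has two stages.

1. Let $\hat h$ be the largest grid point $h$ such that
$$\hat\tau^2_{k,h}\le\theta_kv_k+\delta w_k+\delta^{-2}w_h\qquad\text{for all grid points }k\le h.\tag{4}$$
2. Let $b$ be the smallest grid point not below $\delta^7\hat h$. Let $\hat k$ be the largest minimizer of $\|\hat f_k-\hat f_b\|^2+2\hat\gamma_{b,k}$ over grid points $k\in[\delta^3\hat h,\hat h]$. Set $\tilde f=\hat f_{\hat k}$.

The first stage is a version of Lepski's rule and guards against severe undersmoothing. The second is a risk comparison in the manner of Mallows (1973), and it recovers the exact constant. Neither uses $s$ or $L$.

## 2.1 Gaussian Approximation of the Kernel Estimators

Let $m_h=E\hat f_h$, and take $n$ large enough that $h_+\le1/4$.

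**Lemma 1.** *Let $f\in\mathcal F(s,L)$. On a suitable probability space there are centered jointly Gaussian variables $\xi_{i,h}$, independent across $i$, with*
$$\operatorname{Var}\xi_{i,h}\le v_h,\qquad \operatorname{Var}(\xi_{i,k}-\xi_{i,h})\le v_k\quad(k\le h).$$
*Put $\gamma_{k,h}=E\langle\xi_k,\xi_h\rangle$ and $\sigma^2_{k,h}=E\|\xi_k-\xi_h\|^2$. For large $n$ there is an event $\Omega$ with $P(\Omega^c)\le n^{-4}$ on which, for all grid points $k\le h$,*
$$\|\hat f_h-m_h-\xi_h\|\le\epsilon_n\sqrt{v_h},\qquad |\hat\gamma_{k,h}-\gamma_{k,h}|+|\hat\sigma^2_{k,h}-\sigma^2_{k,h}|\le\epsilon_nv_k .$$
*Here $\epsilon_n\to0$ does not depend on $f,Q,s$ or $L$.*

*Proof.* By Komlós et al. (1975), a uniform empirical distribution function $G_n$ can be coupled with a Brownian bridge $B$ so that, for all $z\ge0$,
$$P\Big(\sup_u|n(G_n(u)-u)-\sqrt nB(u)|>C\log n+z\Big)\le Ce^{-cz}.$$
Do this independently for each sample. With $F_i$ the distribution function of $f_i$, set $\xi_{i,h}=-n^{-1/2}\int B_i(F_i(u))\,d\phi_h(u)$. These variables have the same covariances as the $\hat f_{i,h}$.

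The total variation of $\phi_h$ is at most $C/h$. Hence, with probability at least $1-n^{-4}/2$, all coupling errors are at most $C\log n/(nh)$. This is $o(\sqrt{v_h})$ because $nh_-=n^{r_0}/\log n$.

For $k\le h$, the variable $\phi_k\phi_h(X_{ij})$ is bounded by $C/k^2$ and has second moment at most $C/k^3$. Apply Bernstein's inequality and a union bound. With probability at least $1-n^{-4}/2$, all the corresponding sample means are within $Ck^{-1}\{\log n/(nk)\}^{1/2}$ of their expectations, and all $\hat f_{i,h}\le2$. Then
$$|\hat\gamma_{k,h}-\gamma_{k,h}|\le Cv_k\{\log n/(nk)\}^{1/2}+4/n=o(v_k).$$
The bound for $\hat\sigma^2_{k,h}$ follows.

Since $f_i\le1$ on the supports of the kernels, it remains to show that $\int(\phi_k-\phi_h)^2\le\int\phi_k^2$. A variable with density $\phi_h$ has absolute value distributed as $hV_1V_2^{1/(a(h)+1)}$, with $V_1,V_2$ independent uniforms on $[0,1]$. This is stochastically increasing in $h$. As $\phi_h$ decreases in $|u|$, we get $\int\phi_k\phi_h\ge\int\phi_h^2$, which suffices. $\square$

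**Lemma 2.** *Let $\zeta$ have $Q$ independent centered Gaussian coordinates with variances at most $v$, and let $\sigma^2=E\|\zeta\|^2$. For $z\ge0$ and $\mu\in\mathbb R^Q$,*
$$P(\|\zeta\|^2>\sigma^2+zv)\le e^{-QJ(z)},\qquad P(\|\zeta\|^2<\sigma^2-zv)\le e^{-Qz^2/4},$$
$$P\big(|\langle\mu,\zeta\rangle|>z\sqrt v\,\|\mu\|\big)\le2e^{-Qz^2/2}.$$

*Proof.* These are standard Chernoff bounds. If $\operatorname{Var}\zeta_i=xv$ with $x\le1$, the cumulant generating function of $\zeta_i^2/v-x$ is $-\frac12\log(1-2\lambda x)-\lambda x$. For $0\le\lambda<1/2$ it increases in $x$, and $\lambda=z/(2+2z)$ gives the first bound. For $\lambda\le0$ it is at most $\lambda^2$, which gives the second. The third holds because $\operatorname{Var}\langle\mu,\zeta\rangle\le v\|\mu\|^2/Q$. $\square$

## 2.2 Bias and the Benchmark Risk

By symmetry of the kernel and Minkowski's inequality, with $a=a(h)$,
$$\|m_h-f(0)\|\le Lh^s\int K_a(u)|u|^s\,du=\frac{(a+1)\,Lh^s}{(s+1)(a+s+1)}\le Lh^s.\tag{5}$$
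For $z>0$ define
$$H(z)=\left(\frac{(s+1)(2s+1)\,z}{4s^2L^2n}\right)^{1/(2s+1)},\qquad \omega(z)=LH(z)^s .$$
For the kernel $K_s$ with bandwidth $H(z)$, the bias and variance bounds are
$$(1-r)\,\omega(z)\qquad\text{and}\qquad r^2\omega^2(z)/z.\tag{6}$$
If $z\ge2s=r/(1-r)$, the risk is therefore at most $(1-r)\omega^2(z)$. Taking $z=2s$, a statistician who knows $(s,L)$ attains risk at most
$$\rho^2=\frac{\omega^2(2s)}{2s+1}=\omega^2(t_s).$$

From now on write
$$y=(r_1-r)\log n,\qquad t=\max\{t_s,J^{-1}(y/Q)\},\qquad M=Q+y,$$
so that (1) reads $\psi=\omega(t)$.

The function $J$ is convex and increasing with $J(0)=0$. Thus $J$ is superadditive, $J(\lambda z)\ge\lambda J(z)$ for $\lambda\ge1$, and $J^{-1}$ is subadditive. Also $2x\le J^{-1}(x)\le2\sqrt x+2x$. Consequently
$$c\le t\le C(1+y/Q),\qquad Qt\ge cM,\qquad Qt^2\ge cM,\qquad \psi^2\ge cn^{-r}.\tag{7}$$

# 3 Asymptotic Properties

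The analysis uses two reference bandwidths, one for testing and one for estimation. Let $k_*$ and $h_*$ be the smallest grid points not below $H(t)$ and $H(\max\{t,2s\})$, respectively.

**Lemma 3.** *For small $\delta$ and large $n$ these grid points exist, $\delta^7h_*\ge h_-$, and for $f\in\mathcal F(s,L)$:*

*(i) $L^2h^{2s}\le Cw_h$ for all grid points $h\le h_*$;*

*(ii) $Lh_*^s\le C\psi$ and $\theta_{k_*}\le(1+C_\delta M^{-1/2})\,t$;*

*(iii) $\|m_{k_*}-f(0)\|\le(1-r+C\delta)\psi$ and $tv_{k_*}\le(r^2+C\delta)\psi^2$;*

*(iv) $\|m_{h_*}-f(0)\|^2+v_{h_*}\le(1+C\delta)\psi^2$.*

*In particular, $w_{h_*}\le w_{k_*}\le C(1+C_\delta M^{-1/2})\psi^2$.*

*Proof.* We have $n^{-1/(2s+1)}=\delta h_+e^{-y}\ge h_-\log n$. By (7), both values of $H$ lie between $c\delta h_+e^{-y}$ and $C(1+y)\delta h_+e^{-y}$. For small $\delta$ and large $n$ this gives existence, the bound $\delta^7h_*\ge h_-$, and
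$$y/2\le\log(h_+/h_*)\le\log(h_+/k_*)\le y+C_\delta .$$

The left inequality gives $\theta_{h_*}\ge y/Q$, so $t\le C(1+\theta_{h_*})$. The definition of $H$ gives $L^2h_*^{2s}\le Ctv_{h_*}$. This proves (i) at $h_*$, and monotonicity proves it for smaller $h$.

The right inequality and subadditivity give $\theta_{k_*}\le t+C_\delta Q^{-1/2}$. Together with (7) and $h_*\le CH(t)$, this proves (ii).

Finally, $\log k_*$ and $\log h_*$ equal $-\log n/(2s+1)+O(\log\log n)$. Hence $a(k_*)-s$ and $a(h_*)-s$ tend to zero uniformly. Rounding to the grid changes a bandwidth by a factor of at most $1+\delta$. So (iii) and (iv) follow from (5) and (6), using $(1-r)\omega^2(\max\{t,2s\})\le\psi^2$ for (iv). $\square$

**Theorem 1.** *Under the standing assumptions of Section 2, the following hold for every sufficiently small $\delta$.*

*(a) For large $n$, $R(\tilde f;s,L)\le C_\delta\psi^2$ uniformly in $Q$, $s$ and $L$.*

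*(b) Along any sequence of $(Q,s,L)$ with $n\to\infty$ and $Q+(r_1-r)\log n\to\infty$,*
$$\limsup R(\tilde f;s,L)/\psi^2\le1+C\delta^{\min(1,s_0)} .$$

*Proof.* Take any $f\in\mathcal F(s,L)$, possibly varying with $n$, and put $\ell=\|\tilde f-f(0)\|^2$. Since $\ell\le Ch_-^{-2}\le Cn^2$, the complement of $\Omega$ contributes $o(\psi^2)$ to the risk.

On $\Omega$, condition (4) implies
$$\|\hat f_k-\hat f_{\hat h}\|^2\le2w_k+\delta^{-2}w_{\hat h}\qquad(k\le\hat h).\tag{8}$$
Subadditivity of $J^{-1}$ gives $w_k\le C_\delta w_h$ whenever $k\ge\delta^3h$. Hence, on $\Omega$,
$$\|\tilde f-\hat f_{\hat h}\|^2\le C_\delta w_{\hat h}.\tag{9}$$

*Step 1: undersmoothing.* Fix $k<h\le h_*$ and put $\zeta=\xi_k-\xi_h$. On $\Omega$ we have $\hat f_k-\hat f_h=\zeta+\mu$, where $\|\mu\|^2\le Cw_h+8\epsilon_n^2v_k$ by (5) and Lemma 3(i). For small $\delta$, therefore,
$$\hat\tau^2_{k,h}\le\Big(1+\frac\delta4\Big)\|\zeta\|^2+\Big(1+\frac4\delta\Big)\|\mu\|^2-\hat\sigma^2_{k,h}\le\Big(1+\frac\delta4\Big)\|\zeta\|^2-\sigma^2_{k,h}+\delta^{-2}w_h+o(v_k).$$
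Suppose $\|\zeta\|^2\le\sigma^2_{k,h}+\theta_kv_k+\delta w_k/2$. Then $\|\zeta\|^2\le3w_k/2$, so the last expression is at most $\theta_kv_k+\frac78\delta w_k+\delta^{-2}w_h+o(v_k)$. For large $n$ the pair $(k,h)$ then satisfies the inequality in (4).

By Lemma 2, the probability that $\Omega$ occurs and this pair violates (4) is thus at most
$$\exp\{-QJ((1+\delta/2)\theta_k+\delta/2)\}\le(k/h_+)^{1+\delta/2}e^{-QJ(\delta/2)} .$$
If $\hat h=l<h_*$, the next grid point violates (4) for some $k\le l$. Summing over $k$,
$$P(\hat h=l,\Omega)\le C_\delta(l/h_+)^{1+\delta/2}e^{-QJ(\delta/2)} .$$

On this event, (9) and Lemma 3(i) give $\ell\le C_\delta(w_l+\|\xi_l\|^2)$. Every $L^p$ norm of $\|\xi_l\|^2$ is at most a constant, depending on $p$, times $v_l$. Also $w_l\le C\{1+\log(h_+/l)\}/(nl)$. Apply Hölder's inequality, raising the probability to the power $(1+\delta/4)/(1+\delta/2)$:
$$E[\ell;\hat h<h_*,\Omega]\le\frac{C_\delta e^{-c_\delta Q}}{nh_+}\sum_l\Big(\frac l{h_+}\Big)^{\delta/4}\Big(1+\log\frac{h_+}l\Big)\le C_\delta e^{-c_\delta Q-y}\psi^2.\tag{10}$$
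The last inequality uses $1/(nh_+)=\delta e^{-y}n^{-r}$.

*Step 2: a crude bound.* Let $\Omega_*=\Omega\cap\{\hat h\ge h_*\}$. By (9), by (8) with $k=h_*$, and by Lemma 3,
$$\ell\le C_\delta(\psi^2+\|\xi_{h_*}\|^2)\quad\text{on }\Omega_* .$$
With (10), this proves (a). It also shows that $\ell1_{\Omega_*}/\psi^2$ is bounded in $L^2$.

Now let $M\to\infty$. Then (10) is $o(\psi^2)$, and eventually $w_{k_*}\le C\psi^2$. By uniform integrability, (b) will follow if
$$\|\tilde f-f(0)\|\le(1+C\delta^{\min(1,s_0)})\,\psi\tag{11}$$
holds on $\Omega_*$ outside an event of probability tending to zero. We discard such events below.

*Step 3: large $\hat h$.* For $h\ge k_*$ put $\mu_h=m_{k_*}-m_h$ and $\zeta_h=\xi_{k_*}-\xi_h$. There are at most $C_\delta M$ such grid points. Apply Lemma 2 with $v=v_{k_*}\le C\psi^2/t$ and $z=Q^{-1/2}\log M$. By (7) and a union bound, simultaneously for all these $h$,
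$$\|\zeta_h\|^2\ge\sigma^2_{k_*,h}-o(\psi^2),\qquad|\langle\mu_h,\zeta_h\rangle|\le o(\psi)\|\mu_h\| .$$

Suppose $\hat h\ge\delta^{-3}h_*$. Then $\delta^{-2}w_{\hat h}\le\delta w_{h_*}\le C\delta\psi^2$. Condition (4) at $k_*$, together with Lemmas 1 and 3, yields
$$\|\mu_{\hat h}+\zeta_{\hat h}\|^2\le\sigma^2_{k_*,\hat h}+(r^2+C\delta)\psi^2 .$$
The coupling errors are absorbed here because the right side is $O(\psi^2)$. Expanding the square and using $r\ge r_0$ gives $\|\mu_{\hat h}\|\le(r+C\delta)\psi$.

For $h\ge\delta^{-3}h_*$ we have $v_h\le C\psi^2h_*/(ht)$. Thus $E\|\xi_h\|^2\le C\delta^3\psi^2$, and summing over these $h$,
$$\sum_h\operatorname{Var}\|\xi_h\|^2\le\sum_h 2v_h^2/Q\le C_\delta\psi^4/M.$$
By Chebyshev's inequality, all these $\|\xi_h\|$ are at most $C\delta\psi$. Adding the bias bound in Lemma 3(iii),
$$\|\hat f_{\hat h}-f(0)\|\le(1+C\delta)\psi\qquad\text{if }\hat h\ge\delta^{-3}h_* .\tag{12}$$

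If $\hat h\ge\delta^{-6}h_*$, then $\hat k\ge\delta^{-3}h_*$, and (8) gives $\|\tilde f-\hat f_{\hat h}\|^2\le C\delta^3\psi^2$. So (11) holds in this case.

*Step 4: moderate $\hat h$.* Suppose $h_*\le\hat h<\delta^{-6}h_*$. The second stage then uses only grid points in $[\delta^7h_*,\delta^{-6}h_*]$. There are at most $C_\delta$ of them, and each has $\|m_k-f(0)\|\le C_\delta\psi$ and $v_k\le C_\delta\psi^2/t$. By (7) and Chebyshev's inequality, simultaneously for all pairs of them,
$$\langle\xi_k,\xi_l\rangle=\gamma_{k,l}+o_p(\psi^2),\qquad\langle m_k-f(0),\xi_l\rangle=o_p(\psi^2).\tag{13}$$
It follows that
$$\|\hat f_k-\hat f_b\|^2+2\hat\gamma_{b,k}=\|\hat f_k-m_b\|^2+\|\xi_b\|^2+o_p(\psi^2).$$

Since $b\le2\delta h_*$, (5) gives $\|m_b-f(0)\|\le C\delta^{s_0}\psi$. For every second-stage candidate $k$, therefore,
$$\|\tilde f-f(0)\|\le\|\hat f_k-f(0)\|+C\delta^{s_0}\psi+o_p(\psi).$$
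If $\hat h\ge\delta^{-3}h_*$, take $k=\hat h$ and use (12). Otherwise $h_*$ is a candidate, and (13) and Lemma 3(iv) give $\|\hat f_{h_*}-f(0)\|^2\le(1+C\delta+o_p(1))\psi^2$. In both cases (11) follows. $\square$

The slack in Theorem 1 is removed by letting $\delta$ decrease slowly. By (b), there are $n_\delta$ and $M_\delta$ such that the ratio is at most $1+2C\delta^{\min(1,s_0)}$ whenever $n\ge n_\delta$ and $M\ge M_\delta$. Enlarge $n_\delta$ so that (a) also applies. Choose $\delta_n\to0$ so slowly that eventually $n\ge n_{\delta_n}$ and $\max(M_{\delta_n},C_{\delta_n})\le\sqrt{\log n}$. If $Q\to\infty$, also require $M_{\delta_n}\le Q$.

The resulting estimator has risk at most $n^{-r_1+o(1)}$ at $s_1$, and at most $(1+o(1))\psi^2$ at each fixed $s<s_1$. If $Q\to\infty$, the latter bound is uniform over all $(s,L)$, including $s=s_1$.

We next show that it cannot be improved. The proof combines Pinsker's (1980) nearly Gaussian priors with the change of measure behind Lepski's (1990) bound.

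**Theorem 2.** *Fix $(s,L)$, let $n\to\infty$, and let $\check f$ be any sequence of estimators.*

*(a) If $Q\to\infty$, then $\liminf R(\check f;s,L)/\rho^2\ge1$. Hence the minimax risk is $(1+o(1))\rho^2$.*

*(b) For any sequence $Q$, if $s<s_1$ and $R(\check f;s_1,L_0)\le n^{-r_1+o(1)}$, then $\liminf R(\check f;s,L)/\psi^2\ge1$.*

*Proof.* Fix $\eta\in(0,1/2)$ and put $p=1-\eta$. Let $f^0$ be the uniform density of height $p$ centered at zero. Given $z$ bounded away from zero and of order at most $\log n$, put $h=H(z)$ and
$$g(u)=L(h^s-|u|^s)_+-\bar g\,1_{(1/4,1/2]}(u),$$
where the constant $\bar g$ makes $\int g=0$. Then $g(0)=\omega(z)$, $\|g\|_\infty=O(n^{-c})$, and direct integration gives
$$I:=\frac np\int g^2=(1+o(1))\frac zp .$$

For fixed $T$ and $\beta\in[-T,T]^Q$, let $f_i^\beta=f^0+\beta_ig$, with law $P_\beta$ for the data. For large $n$ these are densities, and $f^\beta\in\mathcal F(s,L)$ whenever $\|\beta\|\le1$. The tuple with $\beta=0$ belongs to every class. With $\hat\beta_i=(\check f_i-p)/\omega(z)$, the loss is $\omega^2(z)\|\hat\beta-\beta\|^2$.

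(a) Take $z=2s$. Draw the $\beta_i$ independently from a smooth compactly supported density with second moment below one and Fisher information below $1+\eta$. Multiplying the standard normal density by the square of a wide, smooth, even and unimodal cutoff, and normalizing, produces such a density.

The van Trees inequality (Gill and Levit, 1995) bounds a Bayes risk below by the reciprocal of the prior information plus the expected sample information. Sample $i$ has information $(1+o(1))I$ uniformly in $\beta_i$. The other samples are independent of it and of $\beta_i$. Hence
$$E\|\hat\beta-\beta\|^2\ge\frac1{2s/p+1+\eta+o(1)} .$$
We may assume $|\hat\beta_i|\le T$, since truncation lowers the loss. By the law of large numbers, the event $\|\beta\|>1$ then contributes $o(1)$. Letting $\eta\to0$ proves the lower bound. The matching upper bound is in Section 2.2.

(b) It suffices to treat subsequences along which $J^{-1}(y/Q)\to t_\infty\in[0,\infty]$. Since $y\to\infty$, a finite $t_\infty$ forces $Q\to\infty$. If $t_\infty\le t_s$, part (a) applies. Otherwise, eventually $QJ(t)=y$ and $Q=O(\log n)$. Take $z=p^2t$, so that $I=(1+o(1))pt$.

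We construct a prior whose mixture $\bar P$ and likelihood ratio $\Lambda=d\bar P/dP_0$ satisfy
$$P(1-\eta\le\|\beta\|\le1)\to1,\qquad\bar P\big(\log\Lambda\le(1-\eta/2)y\big)\to1.\tag{14}$$
Put
$$S_i=\sum_j\frac{g(X_{ij})}p,\qquad U_i=\Big(1-\frac{T\|g\|_\infty}p\Big)\sum_j\frac{g^2(X_{ij})}{p^2}.$$
The inequality $\log(1+x)\le x-x^2/2+x^3/3$ gives
$$\log\frac{dP_\beta}{dP_0}\le\sum_i\Big(\beta_iS_i-\frac{\beta_i^2U_i}2\Big).$$
Uniformly over the laws $P_\beta$,
$$ES_i=\beta_iI,\qquad\operatorname{Var}S_i\le(1+o(1))I,\qquad EU_i=(1+o(1))I,\qquad\operatorname{Var}U_i=O(n^{-c}I).$$
As $Q=O(\log n)$, it follows that $\max_i|U_i/I-1|\to0$ in probability.

If $t_\infty=\infty$, use the point mass at $\beta=(1,\dots,1)$. Since $J(t)\sim t/2$,
$$\log\Lambda\le(1/2+o_p(1))QI=(p+o_p(1))\,y,$$
which gives (14).

If $t_\infty<\infty$, draw the $\beta_i$ independently from the standard normal law conditioned on $[-T,T]$. Let $\alpha$ be the normal probability of that interval. Extending the prior integral to the whole line gives
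$$\log\Lambda\le\sum_i\Big\{\log\frac1\alpha+\frac{S_i^2}{2(1+U_i)}-\frac12\log(1+U_i)\Big\}.$$
Under $\bar P$ the $S_i$ are independent, with $ES_i^2\le I(1+I)+o(1)$. Their fourth moments are bounded, because conditionally on $\beta$ they are sums of independent bounded terms with bounded total mean and variance. Hence
$$Q^{-1}\log\Lambda\le\log(1/\alpha)+J(I)+o_p(1)\le\log(1/\alpha)+pJ(t)+o_p(1).$$
Choose $T$ so that $\log(1/\alpha)<\eta J(t_s)/4$ and $E\beta_i^2>(1-\eta)^2$. As $E\beta_i^2<1$, (14) follows.

Now let $D=\{\|\hat\beta\|>\eta\}$. The hypothesis and Markov's inequality give
$$P_0(D)\le\frac{n^{-r_1+o(1)}}{\eta^2\omega^2(z)}\le e^{-(1-o(1))y}.$$
By (14), $\bar P(D)\le e^{(1-\eta/2)y}P_0(D)+o(1)\to0$. With probability tending to one, then, $f^\beta\in\mathcal F(s,L)$ and the loss is at least
$$(1-2\eta)^2\omega^2(z)=(1-2\eta)^2p^{2r}\psi^2.$$
Letting $\eta\to0$ completes the proof. $\square$

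**Theorem 3.** *Let $n,Q\to\infty$ with $Q\le n^A$, and let $\kappa$ be given by (2). There is a single sequence of estimators whose worst-case risk is $(1+o(1))$ times the minimax risk on $\mathcal F(s,L)$, for every $(s,L)\in[s_0,s_1]\times[L_0,L_1]$, if and only if*
$$\liminf Q/\log n\ge\kappa .$$

*Proof.* The constant $t_s$ increases in $s$, since $d\log t_s/ds=\log(1+2s)/(2s^2)$. If the condition holds, then uniformly in $s$,
$$y/Q\le J(t_{s_0})+o(1)\le J(t_s)+o(1).$$
Thus $\psi/\rho\to1$, and Theorems 1 and 2(a) give sufficiency.

If the condition fails, then at $s=s_0$ the ratio $\psi/\rho$ stays above a constant greater than one along a subsequence. An estimator that is asymptotically minimax at $(s_1,L_0)$ satisfies the hypothesis of Theorem 2(b). It therefore cannot be asymptotically minimax at $(s_0,L_0)$. $\square$

The hierarchical model explains the threshold. The quantity $J(z)$ is the Kullback–Leibler divergence of $N(0,1+z)$ from $N(0,1)$. It measures the evidence that one unit supplies for a variance ratio $\tau^2/\sigma^2=z$ against a ratio of zero. Smoothing for order $s$ when the truth is $s_1$ multiplies the risk by about $e^y$, so the data must supply evidence $y$ before that choice is made. Roughness with $QJ(z)<y$ must be ignored, at a cost of $\omega^2(z)$. Once this cost falls below $\rho^2$, which is paid even with known smoothness, the worst-case risk no longer registers it.

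Three further consequences follow from the proofs.

*Borrowing is necessary.* Suppose each $\check f_i$ uses only sample $i$. Apply all $Q$ rules to one sample from a density $f_1$ and average them. By Jensen's inequality, the risk of this average is at most the risk of $\check f$ at $(f_1,\dots,f_1)$. Under the hypotheses of Theorem 2(b), its case $Q=1$ then gives $R(\check f;s,L)\ge(1-o(1))\omega^2(2y)$. Separate estimation thus pays the full factor $(\log n)^r$, however large $Q$ is.

*Individual smoothness conditions.* Suppose that each density is required to satisfy (3) on its own. This class is smaller, so Theorem 1 still applies. The proof of Theorem 2, with $\eta=1/4$ and $L/T$ in place of $L$, stays inside it. For fixed $s<s_1$ the optimal adaptive rate is therefore again $\{(1+Q^{-1}\log n)/n\}^r$. We do not determine the exact constant for this class.

*Higher dimensions.* In $\mathbb R^d$, let $\nu(u)$ be half the volume of the ball of radius $|u|$. Impose (3) for $\nu(u)\le1/4$, with $\nu(u)^{s/d}$ in place of $|u|^s$. The map $X\mapsto\pm\nu(X)$, with a random sign, replaces each density by its spherical averages. It carries this class into $\mathcal F(s/d,L)$ and preserves $f(0)$. Conversely, solving for the radius and attaching a uniform direction carries $\mathcal F(s/d,L)$ into this class. Theorems 1–3 therefore hold with $s,s_0,s_1$ divided by $d$.

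# 4 Numerical Results

If $Q/\log n\to q\in(0,\infty)$, the optimal adaptive risk at smoothness $s$ exceeds the minimax risk by the limiting factor
$$\max\left\{1,\ \frac{J^{-1}((r_1-r)/q)}{t_s}\right\}^r .$$
Table 1 evaluates this factor for $s_1=2$, together with the threshold $\kappa$ for $s_0=s$. The entries are values of the limiting formulas, not simulation results.

Table 1: Threshold and limiting risk ratio for $s_1=2$

| $s$ | $t_s$ | $\kappa$ | $q=0.5$ | $q=1$ | $q=2$ | $q=5$ |
|---|---|---|---|---|---|---|
| 0.5 | 0.250 | 22.34 | 3.12 | 2.47 | 1.99 | 1.51 |
| 1.0 | 0.385 | 4.50 | 2.38 | 1.78 | 1.36 | 1 |
| 1.5 | 0.472 | 1.17 | 1.45 | 1.07 | 1 | 1 |

The entries equal to one are exact. With a single density, the corresponding ratio diverges in every row. The threshold is modest when the smoothness is known to lie between one and two, and it rises quickly as rougher densities are admitted.

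# 5 Conclusions

Densities that do not resemble one another can still share information about how much to smooth. For bounded densities with mean-square smoothness of order at most two, and polynomially many samples at most, formula (1) gives the exact asymptotic value of that information. The logarithmic price of pointwise adaptation becomes a constant when $Q$ is of order $\log n$, and it disappears when $Q/\log n$ reaches $\kappa$. A kernel estimator attains these bounds by using a between-unit variance estimate, like that of Ker and Ergün, to select its bandwidth.

The results are asymptotic and assume a known local bound on the densities. The tuning constants were chosen for the proofs and have not been calibrated for small samples.
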